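# Silent links and reversed hubs: limits of the motif description of pairwise transfer entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

In weakly coupled linear Gaussian networks, the motif expansion of Novelli, Atay, Jost and Lizier suggests that a link of weight $w$ carries a transfer entropy of about $w^2/2$, and that hubs send more than they receive. We determine how far these conclusions extend when all links have the same positive weight and the coupling matrix has norm at most $\rho<1$. A link into a node of in-degree $d$ carries at least $(1-o(1))w^2/2$ if $w\ll d^{-3/4}$. At $w\asymp d^{-3/4}$ it can carry exactly zero, however small $\rho$ is. For undirected networks and target histories of length at least three, we find the exact asymptotic constant in this threshold. For directed networks, even the Granger causality with unlimited source history can vanish at the same scale. Finally, in undirected networks with small $\rho$ and target history length $k\ge5$, a node can send more than it receives across a link to an arbitrarily large hub. The least degree at which this happens is of order $\rho^{-16}$, and the largest factor of reversal tends to $\lfloor (k-1)/2\rfloor^2$ as $\rho\to0$.

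## I. Introduction

Transfer entropy (TE) [1] measures how much the activity of one node improves the prediction of another. For Gaussian variables it is equivalent to Granger causality [2]. Since it is often used to infer links and their dominant direction, it matters which structural features of a network it reflects reliably.

Novelli et al. [3] studied this question for a vector autoregressive (VAR) process with coupling matrix $C$, expanding the pairwise TE in network motifs up to fourth order. Three rules emerge:

1. The squared link weight gives the leading term.
2. With positive weights, common parents and additional paths reinforce the link.
3. The transfer from a hub to a low-degree neighbour exceeds the transfer in the opposite direction.

Goodman and Porfiri [4] found a similar dependence on degrees in a Boolean model. Motif expansions have also been developed for covariances and lagged correlations [5,6], and exact TE formulas are known for directed chains, loops and trees [7].

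The remainder in [3] is $O(\|C\|^6)$. In a network with hubs, a single weight can be far smaller than $\|C\|$, so the remainder can exceed every retained term even at weak coupling. The expansion therefore does not say when the three rules hold on a given link.

It is known that a true link can be invisible to a pairwise analysis. Kinnear and Mazumdar [8] give examples in which paths of opposite sign cancel, and prove that this cannot happen in acyclic graphs with at most one directed path between any two nodes. They mention nonnegative coefficients as another possible way of excluding it. Cattafesta et al. [9] quantify how correlation between source and conditioning variables suppresses Granger causality, which yields upper bounds. We know of no earlier sharp degree threshold for the visibility of an excitatory link, or for the direction of transfer across it.

This work provides such thresholds. Section III derives a lower bound on the TE that includes all orders of the coupling. Section IV constructs networks showing that its exponent is optimal, finds the best constant for undirected networks, and locates the degree at which the hub rule fails. All examples have a single positive weight, as in the Gaussian simulations of [3].

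## II. Transfer entropy on excitatory networks of coupled Gaussians

As in [3], consider the stationary process

$$Z(t+1)=Z(t)\,C+\varepsilon(t).\tag{1}$$

Here $Z(t)$ is a row vector, $C_{ij}$ is the weight of the link $i\to j$, and the noises $\varepsilon_i(t)$ are independent standard Gaussians. The covariance matrix is $\Omega=\sum_{j\ge0}(C^j)^TC^j$, and the lag-$s$ covariance is $\Omega C^s$. We write $\|\cdot\|$ for the Euclidean operator norm, which equals the spectral radius when $C$ is symmetric.

A network is *excitatory* if all $C_{ij}\ge0$. It is *uniform* if all $C_{ij}\in\{0,w\}$ for some $w>0$, and *undirected* if $C=C^T$. Self-loops are allowed. The in-degree $d_i$ is the number of nonzero entries in column $i$. For distinct nodes $X,Y$, put

$$\alpha=\sum_iC_{iX}^2,\qquad\beta=\sum_iC_{iY}^2 .$$

Both are at most $\|C\|^2$. In a uniform network, $\alpha=w^2d_X$ and $\beta=w^2d_Y$.

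The TE of [3] uses one source value and $k$ past values of the target, where we allow $1\le k\le\infty$:

$$T_{X\to Y}=I\big(X(0);Y(1)\mid Y(0),\dots,Y(1-k)\big)=-\tfrac12\ln(1-r_{X\to Y}^2).$$

Here $r_{X\to Y}$ is the partial correlation of $X(0)$ and $Y(1)$ given those past values. Let $\Gamma_{X\to Y}$ be the corresponding partial covariance. Each of the two variables contains its own fresh unit noise, so both partial variances are at least one. Hence

$$\frac{|\Gamma_{X\to Y}|}{\sqrt{\Omega_{XX}\Omega_{YY}}}\le|r_{X\to Y}|\le|\Gamma_{X\to Y}|.\tag{2}$$

We call a link $X\to Y$ *silent* if $T_{X\to Y}=0$. We call it *Granger-silent* if $Y(1)$ is independent of the whole past of $X$ given the whole past of $Y$. A Granger-silent link is silent for $k=\infty$.

The main result of [3] has the form

$$T_{X\to Y}=\tfrac12C_{XY}^2\Big(1-\tfrac12C_{XY}^2+\sum_{i\ne X,Y}(C_{iX}^2-C_{iY}^2)\Big)+\Pi+O(\|C\|^6),\tag{3}$$

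where $\Pi$ collects fourth-order motifs and is nonnegative in excitatory networks.

## III. Bounding the pairwise transfer entropy

We first derive a lower bound for every excitatory network with $\|C\|\le\rho<1$. The idea is that the observed values of the target can be subtracted from the rest of the network.

Let $C^\circ$ be $C$ with row $Y$ set to zero. Put $C_\tau=C$ for $\tau\le-k$ and $C_\tau=C^\circ$ for $\tau\ge1-k$, with $k$ finite for now. Define $Z'(\tau)=Z(\tau)$ for $\tau\le1-k$, and thereafter

$$Z'(\tau+1)=Z'(\tau)C_\tau+\varepsilon(\tau).$$

By induction, $Z(\tau)-Z'(\tau)$ is a linear function of $Y(1-k),\dots,Y(\tau-1)$. Replacing $Z$ by $Z'$ therefore changes neither the span of the conditioning variables nor the partial covariances of $X(0)$ and $Y(1)$.

Write $Y'(\tau+1)=U(\tau)+\varepsilon_Y(\tau)$, with $U(\tau)=Z'(\tau)C_\tau e_Y$. For $-k\le\tau\le0$, the noise $\varepsilon_Y(\tau)$ does not propagate, so it is independent of $X'(0)$ and of all the $U$'s. Thus

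$$\Gamma_{X\to Y}=g_0-g^T(I+\Sigma)^{-1}u.$$

Here $g_s=\operatorname{Cov}(X'(0),U(-s))$ and $u_s=\operatorname{Cov}(U(0),U(-s))$. The vectors $g,u$ are indexed by $1\le s\le k$, and $\Sigma$ is the covariance matrix of $U(-1),\dots,U(-k)$.

Every $C_\tau$ has norm at most $\rho$, and the covariance of $Z'(\tau)$ has norm at most $1/(1-\rho^2)$. Consequently

$$|g_s|\le\frac{\sqrt\beta\,\rho^s}{1-\rho^2},\qquad|u_s|\le\frac{\beta\rho^s}{1-\rho^2}.$$

Since $\|(I+\Sigma)^{-1}\|\le1$, the subtracted term is at most $M\beta^{3/2}$, where

$$M=\frac{\rho^2}{(1-\rho^2)^3}.$$

All covariances of $Z'$ are nonnegative, so $g_0\ge VC_{XY}$ with $V=\operatorname{Var}X'(0)\ge1$. The two partial variances are at most $V$ and $\Omega_{YY}\le1+\beta/(1-\rho^2)$, respectively. Using $T\ge r^2/2$, and taking a limit for $k=\infty$, we obtain the following bound.

**Theorem 1.** *In every excitatory network with $\|C\|\le\rho<1$, and for every $k$,*

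$$\Gamma_{X\to Y}\ge C_{XY}-M\beta^{3/2},\qquad T_{X\to Y}\ge\frac{\big(C_{XY}-M\beta^{3/2}\big)_+^2}{2\big(1+\beta/(1-\rho^2)\big)}.$$

In a uniform network, $\beta^{3/2}=w\sqrt{w^4d_Y^3}$. For fixed $\rho$, a link therefore carries at least $(1-o(1))w^2/2$ as $w^4d_Y^3\to0$.

For undirected excitatory networks we need a finer description. Let $G_n=(C^n)_{YY}$ for $n\ge0$ and $G_n=0$ for $n<0$. For every integer $s$, set

$$c_s=\sum_{j\ge0}G_{s+2j}.$$

The autocovariance of $Y$ at lag $s$ is $c_{|s|}$. For negative $s$, the number $c_s$ itself equals $c_0$ or $c_1$, according to parity.

Let $H_\ell$ be the total weight of the walks of length $\ell$ from $X$ to $Y$ that meet $Y$ only at their end. Write $H_{\rm o}$ and $H_{\rm e}$ for its sums over odd and even $\ell$. By Cauchy–Schwarz,

$$G_n\le\beta\rho^{n-2},\qquad H_n\le(C^n)_{XY}\le\sqrt{\alpha\beta}\,\rho^{n-2}\qquad(n\ge2).\tag{4}$$

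Splitting each walk at its first visit to $Y$ gives, for $s\ge0$,

$$\gamma_s:=\operatorname{Cov}(X(0),Y(\pm s))=\sum_\ell H_\ell\,c_{s-\ell}.$$

If $\sum_{s=1}^ka_sY(1-s)$ is the best predictor of $Y(1)$ from its own $k$ past values, then

$$\Gamma_{X\to Y}=\gamma_1-\sum_{s=1}^ka_s\gamma_{s-1}=\sum_\ell H_\ell\,q_\ell,\qquad q_\ell=c_{1-\ell}-\sum_{s=1}^ka_sc_{s-1-\ell}.\tag{5}$$

The coefficients $q_\ell$ depend only on closed walks at the target. They are controlled by

$$\eta=\sum_{n\ge1}(n+1)G_n=c_0-1+2\sum_{s\ge1}c_s .$$

**Lemma 2.** *Suppose $k\ge2$ and $\eta\le1/2$. Then $\sum_s|a_s|\le\eta$ and $\sum_s|a_s-c_s|\le\eta^2$, with sums over $1\le s\le k$. Moreover,*

$$1-2\eta\le q_\ell\le1+2\eta^2\qquad(\ell\text{ odd}),\tag{6a}$$

$$\Big|q_\ell+\sum_{\substack{3\le s\le\min(k,\ell+1)\\ s\text{ odd}}}c_s\Big|\le10\min(k,\ell)\,\eta c_1\qquad(\ell\text{ even}).\tag{6b}$$

The proof is in Appendix A. Odd walks reinforce the link. To leading order, an even walk combined with an odd cycle at the target opposes it, although all the weights are positive. This is an instance of explaining away [10]: conditioning on a common effect makes its causes negatively correlated.

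## IV. Extremal networks and discussion

### A. Directed link

The exponent in Theorem 1 cannot be improved, even if the whole history of the source is used.

**Theorem 3.** *Fix $0<\rho<1$. In a uniform network with $\|C\|\le\rho$, a silent or Granger-silent link satisfies*

$$w^4d_Y^3\ge(1-\rho^2)^6\rho^{-4}.$$

*Conversely, for every sufficiently large $d$, some acyclic uniform network with $\|C\|\le\rho$ has a Granger-silent link with $d_Y=d$ and $w^4d^3\le K\rho^{-8}$. Here $K$ is an absolute constant.*

The first statement follows from Theorem 1. The second rests on the following criterion.

#### 1. Construction

Suppose that the autocovariance of $Y$ vanishes beyond lag one and that its spectral density is positive. Then $Y(t)=\xi(t)+\theta\xi(t-1)$, where $|\theta|<1$ and

$$\xi(t)=\sum_{s\ge0}(-\theta)^sY(t-s)$$

is the innovation [11]. Suppose also that $\operatorname{Cov}(X(0),Y(s))$ vanishes except at $s=0,1$, where it equals $\gamma_0,\gamma_1$. For every $j\ge0$,

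$$\operatorname{Cov}(X(-j),\xi(1))=(-\theta)^j(\gamma_1-\theta\gamma_0).\tag{7}$$

The single equation $\gamma_1=\theta\gamma_0$ thus makes $\xi(1)$ independent of both pasts, and the link is Granger-silent.

Here is an example with 162 nodes and $w=0.1$. Take $X$, $Y$, and sets $W,P,Q$ of sizes $100,50,10$. Include all links

$$X\to Y,\qquad W\to X,\qquad P\to Q,\qquad W\cup P\cup Q\to Y.$$

The conditions above hold. We have $\Omega_{XX}=2$, $\gamma_0=100w^2=1$ and $\gamma_1=w\Omega_{XX}=0.2$. Also,

$$\operatorname{Var}Y=1+w^2(2+100+50+60)=3.12,\qquad\operatorname{Cov}(Y(0),Y(1))=w^3(100+500)=0.6,$$

where $60$ is the variance of the summed activity of $Q$. Hence $\operatorname{Var}\xi=3$ and $\theta=0.2$, so (7) vanishes exactly.

This network has spectral radius zero but norm greater than one. Appendix B gives the version with arbitrarily small norm, which completes the proof of Theorem 3.

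#### 2. Discussion

Nonnegative coefficients do not guarantee that a parent is a pairwise Granger cause. The possibility mentioned in [8] thus fails even for acyclic networks with one positive weight and arbitrarily weak coupling. As with other violations of faithfulness [12], an exact zero requires a particular value of $w$. Theorem 1 is stronger than a statement about generic weights, because it also excludes near-cancellation when $w^4d_Y^3$ is small.

### B. Undirected links and longer motifs

For undirected networks, the threshold can be found with its constant. Fix $0<\rho<1$ and $3\le k\le\infty$. Define

$$f(x)=\frac1{1-x^2}\sum_{\substack{1\le s\le k-2\\ s\text{ odd}}}(\rho x)^s,\qquad E(m)=\min_{b\in\mathbb R}\|f(x)-bx\|_{L^2(m)},$$

$$\kappa=\frac{2}{3\sqrt3\,(1-\rho^2)}\;\sup_m\frac{E(m)}{\int(1-x^2)^{-1}\,dm}.\tag{8}$$

The supremum is over symmetric probability measures on $[-\rho,\rho]$. It is finite and positive.

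**Theorem 4.** *Let $w_*(d)$ be the infimum of the weights $w$ for which some uniform undirected network with $\|C\|\le\rho$ has a silent link into a node of degree $d$. Then*

$$\lim_{d\to\infty}w_*(d)^4\,d^3=\kappa^{-2}.$$

*As $\rho\to0$, this limit is $108\,\rho^{-8}(1+O(\rho^2))$. The result is unchanged if self-loops are forbidden, or required at every node.*

**Corollary 5.** *Let $0<\rho<1$, $3\le k\le\infty$ and $\Delta\ge1$. There are two uniform undirected networks, with the same weight $w$ and norm at most $\rho$, that coincide within distance $\Delta$ of a link $X$–$Y$. In one of them $T_{X\to Y}=0$, and in the other $T_{X\to Y}\ge w^2/3$.*

#### 1. Construction

Both results are proved in Appendix C. In the networks that approach the threshold, two thirds of the neighbours of $Y$ are arranged in cliques, which supply odd cycles. The remaining third lie on even walks from $X$ to $Y$. The best arrangement of those walks solves the approximation problem (8). At weak coupling, its solution is given by the cubic Chebyshev polynomial.

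#### 2. Discussion

The norm constraint allows degrees up to order $w^{-2}$, so the threshold $d\asymp w^{-4/3}$ lies well inside the stationary regime. On the silent links of Theorem 4, the fourth-order terms of (3) add up to at least $(1-o(1))w^2/2$.

Corollary 5 shows that a longer expansion does not remove this difficulty. No formula using only motifs of bounded size around the link approximates the TE within a constant factor on all these networks, at any fixed $\rho>0$.

The condition $k\ge3$ is necessary. For $k=1$ and $k=2$, the normal equations reduce (5) to $\Gamma_{X\to Y}=(c_0-c_1^2/c_0)H_{\rm o}$ and $\Gamma_{X\to Y}=H_{\rm o}$, respectively. Both are positive on every link.

### C. Direction of transfer at a hub

Now let $Y$ be a hub and $X$ a neighbour of fixed degree in a uniform undirected network. If both nodes or neither have a self-loop, the fourth-order expansion of [3] predicts

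$$T_{Y\to X}-T_{X\to Y}\approx w^4(d_Y-d_X)>0.$$

**Theorem 6.** *There are absolute constants $\rho_0,K_1,K_2>0$ with the following properties. Let $0<\rho\le\rho_0$ and $5\le k\le\infty$. Consider links $X$–$Y$ in uniform undirected networks with $\|C\|\le\rho$.*

*(a) If $d_X\le K_1\rho^{-16}$ and $d_Y$ is sufficiently large in terms of $\rho$, then $T_{Y\to X}>T_{X\to Y}$ in every such network.*

*(b) For each $d_X\ge K_2\rho^{-16}$ and every sufficiently large $d_Y$, some such network has $T_{Y\to X}<T_{X\to Y}$.*

*(c) With the inner supremum taken over all such networks with the given degrees,*

$$\lim_{\rho\to0}\ \sup_{d_X}\ \limsup_{d_Y\to\infty}\ \sup\frac{T_{X\to Y}}{T_{Y\to X}}=\Big\lfloor\frac{k-1}2\Big\rfloor^2,$$

*where the right side is infinite for $k=\infty$.*

#### 1. Construction

The proof is in Appendix D. In the examples, $X$ reaches the hub through many walks of length $2j$, and the hub lies on many cycles of length $2j+1$. These structures contribute $H_{\rm e}c_1$ to the partial covariance out of the hub. By (6b), they contribute about $-jH_{\rm e}c_1$ to the partial covariance into it. The TE does not see the sign, so the transfer into the hub wins once these terms dominate $w$.

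The first case is $j=2$, where $H_{\rm e}c_1$ can be of order $w\sqrt{d_X}\,\rho^8$. This explains the exponent 16.

#### 2. Discussion

Part (a) proves the hub rule of [3] to all orders for sufficiently large hubs, and its high exponent shows that the rule is very robust at weak coupling. Part (b) shows that no ratio $d_Y/d_X$, however large, guarantees it. For the history length $k=14$ used in [3], the limiting factor in (c) is 36.

### D. Further remarks

These are worst-case results for individual links. They are consistent with the absolute error bound in (3) and with the averages over random networks reported in [3]. The weakly coupled examples are very large.

Theorems 4 and 6 and Corollary 5 concern the TE with one source value, as defined in [3]. We do not claim them for longer source histories. The best constant in Theorem 3, and the best constants $K_1,K_2$, remain undetermined.

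## V. Conclusion

In uniform networks with $\|C\|\le\rho<1$, the link weight guarantees a TE of about $w^2/2$ or more while $w\ll d_Y^{-3/4}$, and no such guarantee exists beyond this scale. In weakly coupled undirected networks with $k\ge5$, the predicted direction of transfer at very large hubs is guaranteed for neighbours of degree up to order $\rho^{-16}$, and no further. The undirected examples share one cause: conditioning on the past of the target gives a negative sign to even walks combined with odd cycles.

## Appendix A: Proof of Lemma 2

Put $B_{sr}=c_{|s-r|}-\delta_{sr}$ for $1\le s,r\le k$. This matrix is nonnegative, and its row and column sums are at most $\eta$. The normal equations read $a=c-Ba$, where $c=(c_1,\dots,c_k)$ and $\|c\|_1\le\eta/2$. The Neumann series, which also applies for $k=\infty$, gives $\|a\|_1\le\eta$ and $\|a-c\|_1\le\eta^2$.

For odd $\ell$, we have $q_\ell=c_0-\sum_sa_sc_{s-1-\ell}$, and $0\le c_j\le c_0\le3/2$ for all $j$. This gives the lower bound in (6a). For the upper bound, replace $a$ by $c$ at a cost of at most $2\eta^2$, and keep only the term $s=2$:

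$$q_\ell\le c_0-c_2c_0+2\eta^2\le c_0-c_2+2\eta^2=1+2\eta^2.$$

Next, let $a_*=\sup_{s\text{ odd}}|a_s|$. If $s$ is odd and $r$ is even, then $B_{sr}\le c_1$. Hence $|a_s-c_s|\le\eta a_*+\eta c_1$ for odd $s$. Since $c_s\le c_1$ for these $s$, it follows that $a_*\le3c_1$ and $|a_s-c_s|\le4\eta c_1$.

For even $\ell$, split the sum in $q_\ell=c_1-\sum_sa_sc_{s-1-\ell}$ into three parts.

- For odd $s\le\ell+1$, the summand is $a_sc_0$, which differs from $c_s$ by at most $7\eta c_1$. There are at most $\min(k,\ell)$ such terms.
- The odd $s>\ell+1$ contribute at most $3c_1\eta/2$ in absolute value.
- The even $s$ contribute at most $\eta c_1$ in absolute value.

The term $c_s$ with $s=1$ cancels the leading $c_1$, and (6b) follows. ∎

## Appendix B: Block networks and proof of Theorem 3

All asymptotic examples use a fixed number of disjoint sets of nodes, called blocks, with $w\to0$. They are approximate versions of equitable partitions [13]. Call a block $L$ *large* if $w|L|\to\infty$ and $|L|=O(w^{-2})$. We use three operations.

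- A *complete join* of any two blocks $L,L'$ has strength $w\sqrt{|L||L'|}$.
- Two large blocks are *joined with strength* $\sigma$ by placing $\lfloor\sigma\sqrt{|L||L'|}/w\rfloor$ edges between them, with the degrees on each side differing by at most one.
- A large block is *filled with strength* $\sigma$ by splitting it into cliques of size $(1+o(1))\sigma/w$.

For fixed $\sigma>0$, the number of edges in the second operation is eventually less than $|L||L'|$, and both mean degrees tend to infinity. To obtain the degree condition, minimise the sum of squared degrees. If two degrees on one side differed by two or more, moving an edge would lower this sum.

Let $\Lambda$ be the matrix of strengths. Each node of $L_i$ has $(1+o(1))(\Lambda_{ij}/w)\sqrt{|L_j|/|L_i|}$ neighbours in $L_j$. The walks that follow a given sequence of blocks $i_0,\dots,i_n$ therefore have total weight

$$(1+o(1))\sqrt{|L_{i_0}||L_{i_n}|}\;\Lambda_{i_0i_1}\cdots\Lambda_{i_{n-1}i_n}.\tag{9}$$

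The norm of a nonnegative matrix is at most the geometric mean of its largest row and column sums. So the $(i,j)$ block of the coupling matrix has norm at most $(1+o(1))\Lambda_{ij}$, and the whole matrix has norm at most $(1+o(1))\|\Lambda\|$.

**Proof of the converse in Theorem 3.** Put $\sigma=\rho/4$ and choose $w$ so that $w^4d^3=109\sigma^{-8}$. Take blocks with

$$|L_1|\sim(\sigma/w)^2,\qquad|L_2|=d,\qquad|L_3|\sim|P|\sim|Q|\sim d/3,$$

such that $|L_3|+|P|+|Q|=d-1$. All are large, since $d\asymp w^{-4/3}$.

Add joins of strength $\sigma$, oriented as $L_2\to L_1$, $L_2\to L_3$ and $P\to Q$. Add all links $L_1\to X$ and $\{X\}\cup L_3\cup P\cup Q\to Y$. The network is acyclic, and comparison with its undirected version gives $\|C\|\le2\sigma+o(1)$. For large $d$, we thus have $\|C\|\le\rho$ and $\Omega_{XX}\le2$.

The paths from any given node to $Y$ have lengths differing by at most one. A node that reaches $X$ does so in only one number of steps, say $n$, and reaches $Y$ only in $n$ or $n+1$ steps. Also, the noise of $Y$ is independent of its inputs, so its spectral density is positive. Criterion (7) therefore applies.

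By (9),

$$\gamma_1=w\Omega_{XX}\le2w,\qquad\gamma_0\sim\sigma^3\sqrt{\beta/3}.$$

The links $P\to Q$ contribute $(1+o(1))\sigma\beta/3$ to the lag-one autocovariance of $Y$, and $\operatorname{Var}Y\to1$. Hence $\theta\ge\theta/(1+\theta^2)\ge(1-o(1))\sigma\beta/3$. For large $d$,

$$\theta\gamma_0\ge(1-o(1))\,w\sqrt{109/27}>\gamma_1 .$$

Now keep the graph fixed and decrease $w$. As $w\to0$, we have $\gamma_1\ge w$ and $\theta\gamma_0=O(w^4)$. By continuity, $\gamma_1=\theta\gamma_0$ at some intermediate weight. Decreasing $w$ preserves both required upper bounds, so $K=109\cdot4^8$ works. ∎

## Appendix C: The threshold for undirected networks

### 1. Scaling limit

Consider links in uniform undirected networks with $\|C\|\le\rho$, $d_Y\to\infty$ and $w^4d_Y^3\to\lambda\in(0,\infty)$. Then $\beta^{3/2}\sim w\sqrt\lambda$, so $w=o(\beta)$ and $\beta\to0$. By (4), both $\eta$ and $c_1$ are $O(\beta)$.

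Let $A$ be $C$ with row and column $Y$ set to zero. Put $e=e_X$ and $v=Ce_Y/\sqrt\beta$, and define

$$m_j=e^TA^je,\qquad p_j=e^TA^jv,\qquad n_j=v^TA^jv.$$

These numbers lie in $[0,\rho^j]$, and $H_\ell=\sqrt\beta\,p_{\ell-1}$. Since $\|C-A\|\le2\sqrt\beta$, we also have $G_{j+2}=\beta(n_j+o(1))$.

Insert (6a) and (6b) into (5). The errors from (6b) sum to $O(\beta^{5/2})=o(w)$. By dominated convergence,

$$\frac{\Gamma_{X\to Y}}w=(1+o(1))\frac{H_{\rm o}}w-\sqrt\lambda\,S+o(1),\tag{10}$$

where

$$S=\sum_{\substack{1\le s\le k-2\\ s\text{ odd}}}\Big(\sum_{i\ge0}n_{s+2i}\Big)\Big(\sum_{i\ge0}p_{s+2i}\Big).$$

Counting only the walks whose last edge is $X$–$Y$ gives

$$H_{\rm o}\ge w\sum_{j\text{ even}}m_j.\tag{11}$$

### 2. Lower bound in Theorem 4

Suppose that silent links exist with $d_Y\to\infty$ and $w^4d_Y^3\to\lambda<\infty$. Theorem 1 gives $\lambda>0$. We show that $\lambda\ge\kappa^{-2}$.

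The sequences $m_j,p_j,n_j$ are the moments of spectral measures of $A$ on $[-\rho,\rho]$. Pass to a subsequence on which these measures converge weakly to $m,\nu,\mu$, respectively. Here $m$ and $\mu$ are probability measures and $\nu$ is signed. Bars will denote limits. From (10) and (11),

$$\int\frac{dm}{1-x^2}\le\sqrt\lambda\,\bar S.\tag{12}$$

Three constraints follow from the structure of the network.

1. Equation (10) gives $H_{\rm o}=O(w)=o(\sqrt\beta)$. Thus $\bar p_j=0$ for even $j$, so $\nu$ is odd.
2. By (12), $\bar p_j>0$ for some odd $j$. Nonnegativity gives $p_{i+j}\ge m_ip_j$, so $\bar m_i=0$ for every odd $i$. Thus $m$ is symmetric.
3. Uniformity gives $H_2\le w^2d_Y=\beta$. Thus $\bar p_1=0$.

For continuous $\psi$, Cauchy–Schwarz gives $|\int\psi\,d\nu|\le\|\psi\|_{L^2(m)}$. Hence $\nu=\varphi m$ for an odd function $\varphi$ with $t:=\|\varphi\|_{L^2(m)}\le1$.

For continuous $h\ge0$, the quadratic form of $h(A)$ at $\psi(A)e-v$ is nonnegative. In the limit,

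$$\int h\,(\psi^2\,dm-2\psi\,d\nu+d\mu)\ge0.$$

Letting $\psi\to\varphi$ in $L^2(m)$ shows that $\mu-\varphi^2m$ is a nonnegative measure, of mass $1-t^2$. Since $\varphi^2m$ is symmetric, $\bar n_j\le(1-t^2)\rho^j$ for odd $j$.

Using $\bar p_j\ge0$, and then $\int x\varphi\,dm=\bar p_1=0$, we obtain

$$\bar S\le\frac{1-t^2}{1-\rho^2}\int f\varphi\,dm\le\frac{t(1-t^2)}{1-\rho^2}E(m)\le\frac{2E(m)}{3\sqrt3\,(1-\rho^2)}.$$

Together with (12), this gives $1\le\sqrt\lambda\,\kappa$.

### 3. Upper bound in Theorem 4

We first give a general construction. Let $J$ be a symmetric tridiagonal matrix indexed by $0,\dots,n$, with zero diagonal, positive off-diagonal entries and $\|J\|<\rho$. Let $y$ be a nonnegative unit vector supported on odd indices $i\ge3$. Fix $0<\rho'<\rho$ and $\lambda>0$, and put $w=(\lambda/d^3)^{1/4}$. Build the network as follows.

- Take $L_0=\{X\}$, completely joined to a block $L_1$ with $|L_1|\sim(J_{01}/w)^2$.
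- For $i\ge2$, take $|L_i|\sim y_i^2d/3$ if $y_i>0$, and $|L_i|=d$ otherwise. Join $L_{i-1}$ to $L_i$ with strength $J_{i-1,i}$.
- Take a further block $R$, filled with strength $\rho'$.
- Join $Y$ completely to $X$, to $R$, and to each $L_i$ with $y_i>0$. Choose $|R|\sim2d/3$ so that $d_Y=d$.

For large $d$, we have $\|C\|\le\rho$. By (9),

$$\bar m_j=(J^j)_{00},\qquad\bar p_j=\tfrac1{\sqrt3}\,e_0^TJ^jy,$$

and $\bar n_j=\frac23(\rho')^j$ for odd $j$. Equality holds in (11), since $X$ is the only neighbour of $Y$ in an even layer. By (10), $\Gamma_{X\to Y}<0$ for large $d$, provided that

$$\sqrt\lambda\,\bar S>\big((I-J^2)^{-1}\big)_{00}.\tag{13}$$

Fix such a graph and decrease $w$. Theorem 1 makes $\Gamma_{X\to Y}$ positive for small $w$, and $\Gamma_{X\to Y}$ is continuous in $w$. For $k=\infty$, continuity holds because the covariance operator of $Y$ varies continuously in norm and is bounded below: its symbol is

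$$\|(I-e^{i\omega}C)^{-1}e_Y\|^2\ge(1+\rho)^{-2}.$$

Thus (13) yields a silent link with $w^4d^3\le\lambda$ for every large $d$.

These graphs have no self-loops. Adding one at every node, and reducing $|R|$ by one, changes $H_{\rm o}$ by $O(w\sqrt\beta)=o(w)$ and leaves all limits unchanged.

It remains to satisfy (13) for any $\lambda>\kappa^{-2}$. Choose a nearly optimal $m$ in (8). The quotient there depends only on the integrals of the four even functions $f^2$, $xf$, $x^2$ and $(1-x^2)^{-1}$. By Carathéodory's theorem, we may take $m$ symmetric and finitely supported. By a small contraction, we may place its support inside $(-\rho,\rho)$.

Let $J$ be multiplication by $x$ in the orthonormal polynomial basis of $L^2(m)$. This Jacobi matrix has the required form, with zero diagonal because $m$ is symmetric.

The function $f$ is odd and has nonnegative Taylor coefficients. So $f(J)e_0$ is nonnegative and supported on odd indices. Since $Je_0$ is a multiple of $e_1$, setting coordinate 1 to zero leaves a vector of norm $E(m)>0$. Let $y$ be its normalisation. Then $e_0^Tf(J)y=E(m)$, and

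$$\bar S\to\frac{2E(m)}{3\sqrt3\,(1-\rho^2)}\qquad\text{as }\rho'\uparrow\rho.$$

The right side of (13) equals $\int(1-x^2)^{-1}dm$. Hence (13) holds for suitable $m$ and $\rho'$.

### 4. Weak coupling

On $[-\rho,\rho]$, we have $f(x)=\rho x+\rho x^3+O(\rho^6)$ and $|x^3-\frac34\rho^2x|\le\rho^3/4$. Consider the measure with mass $1/3$ at each of $\pm\rho/2$ and mass $1/6$ at each of $\pm\rho$. The polynomial $x^3-\frac34\rho^2x$ has modulus $\rho^3/4$ on its support and is orthogonal to $x$.

The supremum in (8) is therefore $\frac14\rho^4(1+O(\rho^2))$. This gives $\kappa^{-2}=108\rho^{-8}(1+O(\rho^2))$ and completes the proof of Theorem 4. ∎

### 5. Proof of Corollary 5

We may assume that $\rho\le1/4$ and that $\Delta$ is an integer. In the general construction, take $n=2\Delta+1$, all $J_{i-1,i}=\rho/4$, $y=e_n$ and $\rho'=\rho/2$. Then $\bar S>0$, so (13) holds for large $\lambda$. This gives the network with a silent link.

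For the second network, delete the edges between $L_\Delta$ and $L_{\Delta+1}$. The subgraph within distance $\Delta$ of $\{X,Y\}$ is unchanged, and the norm does not increase. Now $H_{\rm e}=0$. By (2), (5) and (6a),

$$r_{X\to Y}\ge(1-2\eta)(1-\rho^2)w.$$

Since $\eta\to0$ as $d\to\infty$, we obtain $T_{X\to Y}\ge w^2/3$ for large $d$. ∎

## Appendix D: Proof of Theorem 6

Throughout, $\rho$ is below a small absolute constant. The symbol $o(\cdot)$ refers to $d_Y\to\infty$ with $\rho$ and $d_X$ fixed, uniformly over networks and $k$. Constants in $O(\cdot)$ are absolute unless a subscript is shown, and all estimates are for sufficiently large $d_Y$.

### 1. Transfer out of the hub

Since $\beta\le\rho^2$, we have $w\to0$, $\alpha=o(w)$ and $w^2\le\alpha=o(\beta)$. By (4), $\eta=O(w+\beta)$. More precisely, we will use

$$\eta=O(\rho^2),\qquad\eta^2=O(\rho^2\beta),\qquad c_1=O(\rho^3),\qquad\sum_{s\ge5}c_s=O(\rho^5),$$

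$$H_2\le\alpha,\qquad H_\ell\le w\sqrt{d_X}\,\rho^{\ell-1}\quad(\ell\ge2).\tag{14}$$

Let $a'_s$ be the coefficients for predicting $X$ from its own past. Lemma 2, applied at $X$, gives $\|a'\|_1=O(w)$ and $|a'_2|=O(\alpha)$. By (4), $\gamma_s=w\,\mathbf 1_{s=1}+O(\sqrt{\alpha\beta})$. Therefore

$$\Gamma_{Y\to X}=\gamma_1-\sum_sa'_s\gamma_{s-1}=\gamma_1+O\big(\alpha w+w\sqrt{\alpha\beta}\big)=\gamma_1+o(\beta w).$$

Moreover, $\Omega_{XX}=1+O(\alpha)$, $\Omega_{YY}=c_0$ and $w\le\gamma_1=O(w\sqrt{d_X})$. So (2) gives

$$\frac{\gamma_1}{\sqrt{c_0}}-o(\beta w)\le r_{Y\to X}\le\gamma_1+o(\beta w),\qquad\gamma_1=c_0H_{\rm o}+c_1H_{\rm e}.\tag{15}$$

### 2. Part (a) and the upper bound in (c)

Put $z_\ell=\sqrt{c_0}$ for odd $\ell$ and $z_\ell=c_1/\sqrt{c_0}$ for even $\ell$. Then $\gamma_1/\sqrt{c_0}=\sum_\ell H_\ell z_\ell$. By (2), (5) and (15), part (a) follows if

$$\sum_\ell H_\ell(z_\ell\pm q_\ell)\ge\beta w/8\tag{16}$$

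for both signs.

*Minus sign.* We have $\sqrt{c_0}\ge\sqrt{1+\beta}\ge1+\beta/3$. For odd $\ell$, (6a) then gives $z_\ell-q_\ell\ge\beta/3-2\eta^2\ge\beta/4$. These terms contribute at least $\beta w/4$.

For even $\ell$, (6b) gives $q_\ell\le10\ell\eta c_1$, which is at most $z_\ell$ when $\ell\le6$. For $\ell\ge8$, use (14) and $\eta c_1\le\eta^2$. The whole sum is at least

$$\beta w\big(\tfrac14-O(\sqrt{d_X}\,\rho^9)\big).$$

*Plus sign.* The odd terms contribute at least $w$. For even $\ell$, (6b) and $c_3\le c_1$ give

$$z_\ell+q_\ell\ge\frac{c_1}{\sqrt{c_0}}-c_3-\sum_{s\ge5}c_s-10\ell\eta c_1\ge-O(\ell\rho^5).$$

By (14), the whole sum is at least $w\big(1-O(\sqrt{d_X}\,\rho^8)-o(1)\big)$.

Thus (16) holds when $\sqrt{d_X}\,\rho^8$ is below a small absolute constant. This proves (a).

For finite $k$, put $j_k=\lfloor(k-1)/2\rfloor$, the number of odd integers in $[3,k]$. We have $0\le q_\ell\le z_\ell$ for odd $\ell$, and $|q_\ell|\le(j_k+10k\eta)c_1$ for even $\ell$. By (2), (5) and (15),

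$$|r_{X\to Y}|\le\big(j_k+O(k\rho^2)+o(1)\big)\,r_{Y\to X}.$$

Both correlations tend to zero, so $T=(1+o(1))r^2/2$ in both directions. This proves the upper bound in (c).

### 3. Part (b) and the lower bound in (c)

Fix $j\ge2$ with $2j+1\le k$, and fix $d_X\ge2$. Put $\sigma=\rho/4$ and $w=\sigma\sqrt{2/d_Y}$. Besides the edge $X$–$Y$, form two chains of blocks:

$$Y-L_1-\cdots-L_{2j-1}-X,\qquad Y-R_1-\cdots-R_j.$$

They are specified as follows.

- The blocks $L_1$ and $R_1$ have sizes asymptotic to $d_Y/2$, summing to $d_Y-1$. Both are completely joined to $Y$.
- The block $L_{2j-1}$ has $d_X-1$ nodes. It is completely joined to $X$ and to $L_{2j-2}$, where $|L_{2j-2}|\sim\sigma^2/(w^2(d_X-1))$.
- All other blocks have $d_Y$ nodes, and all other joins have strength $\sigma$.
- The block $R_j$ is filled with strength $\sigma$.

Every strength tends to $\sigma$, except those at $X$, which tend to zero. Hence $\|C\|\le2\sigma+o(1)\le\rho$.

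An odd closed walk at $Y$ must either pass through $X$ or use an edge inside $R_j$. By (9), $G_n=o(1)$ for odd $n<2j+1$, while $G_{2j+1}\to\sigma^{2j+1}$. It follows that

$$c_3,c_5,\dots,c_{2j+1}=c_1-o(1),\qquad c_1\ge\sigma^{2j+1}-o(1).$$

The walks counted by $H_{\rm o}$ end with the edge $X$–$Y$, so $H_{\rm o}\sim w$. Those counted by $H_{\rm e}$ traverse the first chain. They have length at least $2j$, and

$$H_{2j}\sim w\sqrt{d_X-1}\,\sigma^{2j-1}.$$

Together with (14), this gives $\sum_{\ell\text{ even}}\ell H_\ell=O_j(H_{\rm e})$.

For every even $\ell\ge2j$, the sum in (6b) contains the $j$ terms $c_3,\dots,c_{2j+1}$. Hence (2), (5), (6) and (15) yield

$$|r_{X\to Y}|\ge\big(j-O_j(\rho^2)\big)H_{\rm e}c_1-2w,\qquad0<r_{Y\to X}\le H_{\rm e}c_1+2w,$$

where

$$H_{\rm e}c_1\ge(1-o(1))\,w\sqrt{d_X-1}\;\sigma^{4j}.$$

For $j=2$ and small $\rho$, we get $|r_{X\to Y}|-r_{Y\to X}\ge\frac12H_{\rm e}c_1-4w$. This is positive when $\sqrt{d_X-1}\ge9\sigma^{-8}$, which proves (b).

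For general $j$, let $d_Y\to\infty$, then $d_X\to\infty$, and then $\rho\to0$. The limiting ratio $T_{X\to Y}/T_{Y\to X}$ is at least $j^2$. Taking $j=j_k$, or arbitrarily large $j$ when $k=\infty$, completes the proof of (c). ∎
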